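# A Short Proof of the Optimizer-Dependent Stability Bound for Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Yao, Liu and Wang bounded the uniform stability of data re-uploading quantum neural networks (QNNs) trained by stochastic gradient descent. Their argument uses quantum combs, four perturbation lemmas and a recursion for the distance between two training runs. We give a proof in three short paragraphs, by exchanging the training set one iteration at a time. The result improves the explicit inequality they derive, for all values of the parameters. It has no factor for the number of layers or the data dimension, and it grows at most linearly in the number of iterations. It also gives their theorem in its printed asymptotic form whenever the base of the exponential exceeds one. A one-qubit example shows that the printed form is false otherwise, and that our bound is sharp up to an absolute constant within one epoch.

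## 1 Introduction

Quantum machine learning uses parameterized quantum circuits as trainable models. A widely studied example is the *data re-uploading QNN* [2], in which trainable layers alternate with layers that encode the input. The parameters are fitted by a classical optimizer, usually stochastic gradient descent (SGD). One way to relate this optimizer to performance on unseen data is *uniform stability* [3], which measures how much the loss can change when one training example is replaced.

Consider a network with $L$ layers, $K$ parameters, data dimension $D$ and observable $\mathcal M$. It is trained on $m$ examples for $T$ iterations at learning rate $\eta$. Throughout, write
$$B=\|\mathcal M\|_\infty,\qquad a=\eta KB .$$
For a loss with Lipschitz constant $C_1$ and smoothness constant $C_2$, the main theorem of Zhu, Yao, Liu and Wang [1, Theorem 3] bounds the stability parameter by
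$$\beta_m\le \frac{LDB}{m}\,\mathcal O(a^{T}). \tag{1}$$
With its constants collected and its geometric series summed, their proof arrives at
$$\beta_m\le \frac{4\pi C_1LDB}{m}\Big((1+2C_2a)^{T}-1\Big). \tag{2}$$
The two exponentials have different bases, and (2) does not in general imply (1). We therefore treat both statements. The contributions are as follows.

- We prove one estimate that gives (2) for every $a>0$ and (1) for every $a>1$, in both cases without the factor $LD$ (cf. Secs. 3.1 and 3.2). The generalization bound of [1] improves accordingly (cf. Sec. 3.3).
- The proof compares runs that differ in a *single update*, so there is no recursion for an expected distance. It also needs no combs, Choi operators, parameter-shift rule or perturbation of the encoded data. For (1), it uses nothing about the circuit except that its output lies in $[-B,B]$.
- We show that (1) is false for every $0<a\le1$, so the restriction $a>1$ is necessary (cf. Sec. 4).

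### 1.1 Related Work

Most generalization bounds for QNNs measure the size of the hypothesis class, as in [4]. The closest work to [1] is that of Yang, Xie and Xu [5]. They study circuits without re-uploading, and for a constant learning rate their stability bound is also exponential in $T$. Wang and Wu [6] report experiments in which the generalization error shows no such growth. Derivative bounds like our Proposition 1 are standard for parameterized circuits; see, for example, Sweke et al. [7].

On the classical side, [1] and [5] follow Hardt, Recht and Singer [8], from whom we also take the description of an update by its length and its expansion factor. The bound $\mathcal O(T/m)$ for bounded losses is known from [8, Lemma 3.11] and Lei [9, Corollary 4.15]. Exchanging one step at a time is the Lindeberg, or hybrid, method. It underlies the perturbation theory of Markov chains [10], which was applied to SGD stability in [11]. Lower bounds from negative curvature appear in Zhang et al. [12].

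These tools are thus not new. However, the $T/m$ bound alone misses (2), since it does not vanish as $\eta\to0$, and the recursion of [8] alone misses (1), since its base can exceed $a$. Our contribution is one short argument that gives both, together with a matching quantum example. The stability proof invokes none of the cited results.

## 2 Preliminary

### 2.1 Quantum computing basics and notations

**Notations.** For vectors, $\|\cdot\|_1$ is the $\ell_1$-norm. For matrices, $\|\cdot\|_\infty$ is the operator norm. We write $\partial_k=\partial/\partial\theta^{(k)}$, and all gradients are taken in $\theta\in\mathbb R^K$.

**Quantum state.** A state is a positive semidefinite matrix $\rho$ of trace one. It satisfies $|\operatorname{Tr}[A\rho]|\le\|A\|_\infty$ for every matrix $A$.

**Quantum gate.** A gate is a unitary matrix. The trainable gates are the rotations $e^{-i\alpha P/2}$, where $P$ is a Pauli operator. In particular, $R_y(\alpha)=e^{-i\alpha Y/2}$.

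### 2.2 Quantum Neural Network

As in [1], each parameter is the angle of one Pauli rotation. Collecting all fixed gates and encoding gates into unitaries $V_k(x)$, we write the circuit as
$$U(\theta,x)=V_K(x)\,e^{-i\theta^{(K)}P_K/2}\cdots V_1(x)\,e^{-i\theta^{(1)}P_1/2}\,V_0(x).$$
For an input state $\rho$ and a Hermitian observable $\mathcal M$, the output is
$$f(\theta,x)=\operatorname{Tr}\big[\mathcal M\,U(\theta,x)\,\rho\,U(\theta,x)^\dagger\big].$$
It is $2\pi$-periodic in each parameter. The $V_k$, and even $\rho$, may depend on $x$ in any way.

**Basic setup.** The training set is $S=(z_1,\dots,z_m)$. The loss on an example $z=(x,y)$ is the differentiable function $g_z(\theta)=\ell(f(\theta,x),y)$. When examples are drawn independently from a distribution $\mathbb D$, the expected and empirical risks are
$$R(\theta)=\mathbb E_{z\sim\mathbb D}\,g_z(\theta),\qquad \hat R_S(\theta)=\frac1m\sum_{j=1}^m g_{z_j}(\theta).$$

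## 3 Main Result

Section 3.1 records the one property of the circuit that we use. Section 3.2 proves the stability theorem in full, and Section 3.3 draws the consequences for generalization.

### 3.1 The Output of Data Re-uploading QNNs

**Proposition 1.** *The output $f$ and all its partial derivatives in $\theta$, of every order, are bounded in absolute value by $B$.*

**Proof.** Differentiating $U$ or $U^\dagger$ inserts a factor $\mp iP_k/2$, which is half a unitary. By the product rule, a derivative of $f$ of order $r\ge0$ is therefore a sum of $2^r$ terms $2^{-r}\operatorname{Tr}[\mathcal MW\rho W']$ with $W,W'$ unitary. Each term has absolute value at most $2^{-r}B$. ∎

### 3.2 SGD Stability of QNNs

SGD starts at a point $\theta_0$ that may be random but does not depend on the data. Independently of $\theta_0$, it draws independent uniform indices $i_1,\dots,i_T\in\{1,\dots,m\}$ and performs the updates
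$$\theta_t=\theta_{t-1}-\eta\nabla g_{z_{i_t}}(\theta_{t-1}),\qquad t=1,\dots,T.$$
Its output is $\mathcal A_S=\theta_T$. Let $S^i$ denote a training set obtained from $S$ by replacing its $i$-th example.

**Definition 1 (Uniform stability, normalized as in [1]).** The stability parameter $\beta_m$ is the least number such that, for all $S$, $S^i$ and $z$,
$$\big|\mathbb E\,g_z(\mathcal A_S)-\mathbb E\,g_z(\mathcal A_{S^i})\big|\le2\beta_m .$$

We call the loss *Lipschitz continuous and smooth* if, for all $z=(x,y)$ and all $\theta,\theta'$,
$$|g_z(\theta)-g_z(\theta')|\le C_1|f(\theta,x)-f(\theta',x)|, \tag{3}$$
$$\frac1K\|\nabla g_z(\theta)-\nabla g_z(\theta')\|_1\le C_2\max_{h\in\{f,\partial_1f,\dots,\partial_Kf\}}|h(\theta,x)-h(\theta',x)|. \tag{4}$$

Condition (3) is the Lipschitz hypothesis of [1]. The smoothness hypothesis of [1] is
$$|\nabla g_z(\theta)-\nabla g_z(\theta')|\le C_2|\nabla f(\theta,x)-\nabla f(\theta',x)|.$$
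It implies (4) with the same constant, whether it is read coordinatewise or in the Euclidean norm.

Condition (4) also covers smoothness in the usual sense. If the derivative of $\ell(\cdot,y)$ is bounded by $C_1$ and is $\nu$-Lipschitz, then the chain rule and Proposition 1 give (4) with $C_2=C_1+\nu B$.

**Theorem 2 (Uniform stability).** *Assume (3) and (4), and put $\kappa=C_2a$. After $T$ iterations of SGD, a data re-uploading QNN satisfies*
$$\beta_m\le\frac{C_1B}{m}\sum_{s=0}^{T-1}\min\big\{1,\;2\kappa(1+\kappa)^s\big\}. \tag{5}$$
*In particular,*
$$\beta_m\le\frac{C_1B}{m}\,T\qquad\text{and}\qquad\beta_m\le\frac{2C_1B}{m}\big((1+\kappa)^T-1\big). \tag{6}$$

**Proof.** *One update.* Put $d(\theta,\theta')=\min\{2,\|\theta-\theta'\|_1\}$. By Proposition 1, each function $h$ in (4) is bounded by $B$, and so are its first partial derivatives. Hence $|h(\theta,x)-h(\theta',x)|\le B\,d(\theta,\theta')$, and (3) and (4) give
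$$|g_z(\theta)-g_z(\theta')|\le C_1B\,d(\theta,\theta'),\qquad \eta\|\nabla g_z(\theta)-\nabla g_z(\theta')\|_1\le\kappa\,d(\theta,\theta'). \tag{7}$$
By the second inequality, applying the same update to two points multiplies their $\ell_1$-distance by at most $1+\kappa$. Now take $\theta'$ to be a maximizer of the periodic function $g_z$, so that $\nabla g_z(\theta')=0$. The same inequality then shows that every update moves a point by at most $2\kappa$.

*One exchange at a time.* Fix $S$, $S^i$ and $z$, and draw $\theta_0,i_1,\dots,i_T$ once. For $0\le t\le T$, let $w_t$ be the final output of the run that reads from $S$ in the first $t$ iterations and from $S^i$ afterwards. Thus $w_0=\mathcal A_{S^i}$ and $w_T=\mathcal A_S$. The runs producing $w_{t-1}$ and $w_t$ are identical unless $i_t=i$, which has probability $1/m$. In that case they make their $t$-th updates from the same point, land at most $4\kappa$ apart, and then share the remaining $T-t$ updates. By (7),
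$$\mathbb E\,|g_z(w_t)-g_z(w_{t-1})|\le\frac{C_1B}{m}\min\big\{2,\;4\kappa(1+\kappa)^{T-t}\big\}.$$
Summing over $t=1,\dots,T$ and dividing by two gives (5). Keeping only the first entry, or only the second entry, of each minimum gives (6). ∎

Both forms of the theorem of [1] follow at once.

**The explicit form (2).** The second bound in (6) implies (2) for all values of the parameters. It replaces $4\pi LD$ by $2$, and the base $1+2C_2a$ by $1+C_2a$.

**The printed form (1).** If $a>1$, then $a^T=e^{T\ln a}\ge T\ln a$. The first bound in (6) gives
$$\beta_m\le\frac{C_1}{\ln a}\cdot\frac Bm\,a^T, \tag{8}$$
which implies (1) because $LD\ge1$. For $a\ge2$ we have $T\le a^T$, so the constant can be taken to be $C_1$.

This second deduction needs no smoothness and no derivative bound. It uses only that each of the $T$ exchanges matters with probability at most $1/m$ and changes the loss by at most $2C_1B$.

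### 3.3 Generalization Error Bound and its Implications

The standard passage from stability to generalization [3], reproduced in Appendix A, gives the counterpart of [1, Corollary 4].

**Corollary 3 (Generalization gap).** *Assume (3), (4) and $0\le g_z\le\ell_{\max}$ for all $z$. Let $b$ be the right-hand side of (5), and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathbb D^m$,*
$$\mathbb E_{\rm SGD}\big[R(\mathcal A_S)-\hat R_S(\mathcal A_S)\big]\le2b+(4mb+\ell_{\max})\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

**Number of samples.** Since $mb\le C_1BT$, the bound tends to zero whenever $T=o(\sqrt m)$, at any learning rate. With (2) in place of (5) and a fixed learning rate, this would require $T=\mathcal O(\log m)$.

**Expressivity and generalization.** The quantities $L$ and $D$ do not appear. Uploading the data more often affects the bound only if it also increases the number of parameters.

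**Stable training.** If $\kappa T\le1$, then $(1+\kappa)^s\le e$ for $s<T$, and (5) gives $\beta_m\le2eC_1B\kappa T/m$. A learning rate of order $1/(KT)$ therefore keeps $m\beta_m$ bounded. The next section shows that a rate of order $1/K$, as recommended in [1], is not enough for this in the worst case.

## 4 A One-Qubit Example

This section is not needed for Theorem 2. It shows that the theorem is sharp and that (1) cannot be extended to $a\le1$.

**Setup.** Take any $K,L,D\ge1$ and one qubit, with $\rho=|0\rangle\langle0|$ and $\mathcal M=Z$. Let every trainable gate be $R_y(\theta^{(k)})$ and every encoding layer be $\prod_{j=1}^DR_y(x^{(j)})$. Start at $\theta_0=0$. For labels $y=\pm1$, use the loss $\ell(v,y)=(1-yv)/2$, which is the probability of measuring the wrong label. Then $B=1$, $C_1=C_2=1/2$ and $\kappa=a/2$.

**Proposition 4.** *For this network, if $0<a\le2$ and $1\le T\le m$, then $\beta_m$ is at least $1/37$ of the right-hand side of (5). In particular,*
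$$\beta_m\ge\frac{\min\{1,a\}\,T}{74\,m}. \tag{9}$$

The proof is in Appendix B.

**The range $a\le1$.** Fix $0<a\le1$ and let $T=m\to\infty$. By (9), $m\beta_m$ is unbounded, whereas $a^T\le1$. So (1) fails for every implied constant that is independent of $T$ and $m$. In this range the theorem of [1] must be understood as (2), which Theorem 2 proves.

**The constant near $a=1$.** For $1<a\le2$, take $L=D=1$ and $T=m=\lceil1/\ln a\rceil$, so that $a^T\le2e$. By (9), the implied constant in (1) is at least $1/(148e\ln a)$. The factor $1/\ln a$ in (8) is therefore necessary.

## 5 Conclusion and Future Work

The stability theorem for data re-uploading QNNs follows from the product rule and from exchanging the training set one iteration at a time. Each exchange matters with probability at most $1/m$. Its effect can grow geometrically, but never beyond the limit set by the range of the observable. The resulting bound improves that of [1], and for $a\le2$ and $T\le m$ a single qubit attains it up to a constant factor.

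The example starts at an unstable critical point. It would be useful to know for which circuits a random initialization gives a substantially smaller stability parameter, especially over many epochs.

## References

[1] C. Zhu, H. Yao, Y. Liu and X. Wang. Optimizer-dependent generalization bound for quantum neural networks. arXiv:2501.16228, 2025.

[2] A. Pérez-Salinas, A. Cervera-Lierta, E. Gil-Fuster and J. I. Latorre. Data re-uploading for a universal quantum classifier. *Quantum* 4, 226, 2020.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research* 2, 499–526, 2002.

[4] M. C. Caro et al. Generalization in quantum machine learning from few training data. *Nature Communications* 13, 4919, 2022.

[5] J. Yang, W. Xie and X. Xu. Stability and generalization of quantum neural networks. arXiv:2501.12737, 2025.

[6] X. Wang and R. Wu. Tight generalization bound for supervised quantum machine learning. arXiv:2510.24348, 2025.

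[7] R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum* 4, 314, 2020.

[8] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

[9] Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023. arXiv:2206.07082.

[10] D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24, 2018.

[11] L. Zhu, M. Gürbüzbalaban, A. Raj and U. Şimşekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. arXiv:2305.12056, 2023.

[12] Y. Zhang, W. Zhang, S. Bald, V. Pingali, C. Chen and M. Goswami. Stability of SGD: Tightness analysis and improved bounds. arXiv:2102.05274, 2021.

[13] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 148–188, 1989.

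# Appendix

## A Proof of Corollary 3

We follow [3] and use McDiarmid's inequality [13]. It states that if a function $\Phi$ of $m$ independent variables changes by at most $c$ when any one variable is changed, then with probability at least $1-\delta$,
$$\Phi\le\mathbb E\Phi+c\sqrt{m\ln(1/\delta)/2}.$$

Put $H(S,z)=\mathbb E_{\rm SGD}\,g_z(\mathcal A_S)$. The quantity to be bounded is
$$\Phi(S)=\mathbb E_zH(S,z)-\frac1m\sum_{j=1}^mH(S,z_j).$$
Form $S^j$ by replacing $z_j$ with an independent example from $\mathbb D$. Then $S^j$ has the law of $S$ and is independent of $z_j$. By Theorem 2,
$$\mathbb E\Phi=\frac1m\sum_{j=1}^m\mathbb E\big[H(S^j,z_j)-H(S,z_j)\big]\le2b.$$
Changing one example changes the first term of $\Phi$ by at most $2b$ and the second by at most $2b+\ell_{\max}/m$. McDiarmid's inequality with $c=4b+\ell_{\max}/m$ gives the claim. ∎

## B Proof of Proposition 4

All gates rotate about the same axis, so
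$$f=\cos(u+\varphi),\qquad u=\sum_k\theta^{(k)},\qquad\varphi=L\sum_jx^{(j)}.$$
Give every example the label $-1$. An update then sends $u$ to $u+\kappa\sin(u+\varphi)$.

Let all examples in $S$ have $\varphi=0$, and let the replacement in $S^i$ have $\varphi=\pi/2$. The two possible updates are
$$p(u)=u+\kappa\sin u,\qquad q(u)=u+\kappa\cos u.$$
Since $\kappa\le1$, both maps are nondecreasing. Evaluating them at $0$ and $\pi$ shows that both map $[0,\pi]$ into itself. The run on $S$ stays at $u=0$, and the run on $S^i$ ends at some $u_T\in[0,\pi]$.

On a test example with $\varphi=\pi/4$, the two losses differ by
$$\frac12\Big(\cos\frac\pi4-\cos\Big(u_T+\frac\pi4\Big)\Big)=\sin\Big(\frac{u_T}2+\frac\pi4\Big)\sin\frac{u_T}2\ge\frac{u_T}{\sqrt2\,\pi}.$$
Hence $2\beta_m\ge\mathbb E\,u_T/(\sqrt2\,\pi)$.

For $0\le s<T$, consider the event that the index $i$ is drawn at iteration $T-s$ and at no other iteration. These events are disjoint. Since $T\le m$, each has probability
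$$\frac1m\Big(1-\frac1m\Big)^{T-1}\ge\frac1{em}.$$
On the $s$-th event, $u_T=p^s(\kappa)$, where $p^s$ denotes the $s$-fold iterate of $p$.

To estimate this iterate, let $\psi(v)=v/(1+v)$ for $v\ge0$. With $w=\psi(v)\in[0,1)$ we have $\sin w\ge w(1-w)=v\psi'(v)$. Since $\psi$ is concave,
$$p(\psi(v))\ge\psi(v)+\kappa v\psi'(v)\ge\psi\big((1+\kappa)v\big).$$
Starting from $\kappa\ge\psi(\kappa)$ and using that $p$ is nondecreasing, induction gives
$$p^s(\kappa)\ge\psi\big(\kappa(1+\kappa)^s\big)\ge\tfrac13\min\big\{1,\;2\kappa(1+\kappa)^s\big\}.$$

Because $u_T\ge0$ on all remaining outcomes,
$$\beta_m\ge\frac1{3\sqrt2\,\pi e}\cdot\frac1{2m}\sum_{s=0}^{T-1}\min\big\{1,\;2\kappa(1+\kappa)^s\big\}.$$
Since $3\sqrt2\,\pi e<37$ and $C_1B=1/2$, this proves the first assertion. Every summand is at least $\min\{1,a\}$, which gives (9). ∎
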